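\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Unconditional and nearly optimal bounds on successful adversarial examples in Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An adversarial example (AE) is a slightly perturbed input that a classifier labels wrongly. Maeshima \& Otsuka bounded the success probability of an AE against a Gaussian process (GP) classifier, assuming that all but two training points have little effect on the predictive mean. We remove this assumption. Our main bounds depend only on the kernel, the perturbation norm, the least distance between differently labeled points, and the sample size $N$. They hold in every dimension, however the points within a class are arranged. We also construct attacks that nearly match them. The worst-case robust radius is $N^{-1/2}$ up to logarithmic factors for the Laplace kernel and for Mat\'ern kernels of smoothness at least one, and no mixture of Gaussian kernels does better. For the Gaussian kernel itself, it is $N^{-N/2}e^{O(N)}$.
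\keywords{Gaussian Processes \and Adversarial Examples \and Robustness Bounds \and Kernel Interpolation}
\end{abstract}

\section{Introduction}
\subsection{Adversarial Example}
A classifier that fits its training data can still change its answer under a very small change of the input. Such an input is called an adversarial example (AE) \cite{goodfellow}. Testing known attacks cannot exclude unknown ones, so it is useful to have guarantees that cover every perturbation of a given size.

Maeshima \& Otsuka \cite{mo} proposed a simple guarantee for classification by Gaussian process (GP) regression \cite{rw}. It is computed from the attacked training point and the nearest point of the other class. It requires an \emph{$\epsilon$-proximity} assumption: the predictive mean at the AE has the correct sign, and it is within $\epsilon$ of the mean obtained from these two points alone. They left open the size of $\epsilon$, and whether the assumption is reasonable for kernels other than the Gaussian kernel.

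Moving the predictive mean is exactly what an attacker tries to do. In this paper we determine how far it can be moved, and obtain bounds that need no such assumption.

\subsection{Related Researches}
Several studies certify a given trained GP. Cardelli, Kwiatkowska, Laurenti \& Patane \cite{cardelli} have bounded the probability that a posterior sample varies by more than a threshold on a set. Blaas et al.\ \cite{blaas} and Patane et al.\ \cite{patane} have given branch-and-bound algorithms for the range of the prediction. Smith, Grosse, Backes \& Alvarez \cite{smith} have bounded the number of coordinates that an attacker must change when the kernel is Gaussian.

Other studies concern the minimum-norm interpolant, which is the predictive mean of a noise-free GP. Dohmatob \cite{dohmatob} has shown that its typical gradient is at least of order $\sqrt N$, up to logarithms, for random data on a high-dimensional sphere with noisy labels. For a ReLU kernel on such data, that work also gives a matching upper bound. Peng \& Yang \cite{peng} and Hou, Peng \& Yang \cite{hou} have shown that interpolating noisy responses harms adversarial risk in regression. In approximation theory, Narcowich \& Ward \cite{nw} have bounded inverse Gram matrices through the least distance between \emph{any} two points. Platte \& Driscoll \cite{platte} and Yarotsky \cite{yarotsky} have related univariate Gaussian interpolation to polynomial interpolation, whose instability it shares.

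Our results differ in two respects. First, the certificates above are computed from the trained model, whereas our main bounds hold at once for all datasets of a given size and class separation. Second, we assume no sampling distribution, no bound on the dimension, and no separation within a class. The Gram matrix can then be arbitrarily close to singular, so its smallest eigenvalue gives no information. To our knowledge, no bounds of the correct order were known in this setting.

\subsection{Contributions}
\begin{itemize}
\item For every kernel allowed in \cite{mo}, we replace $\epsilon$-proximity by one computable number and obtain a sharp bound (Theorem~\ref{thm:any}).
\item For the powered exponential, Mat\'ern and Gaussian kernels, we bound the success probability uniformly over all separated datasets (Theorem~\ref{thm:main}). This is our main result.
\item We construct nearly matching attacks (Theorem~\ref{thm:attack}). They determine the order of the worst-case robust radius for the standard kernels (Corollary~\ref{cor}) and show that the dependence on $N$ is necessary.
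\end{itemize}

\section{Theoretical Results}
\subsection{Problem Formulation}
We use the model of \cite{mo}. A dataset $\D$ consists of distinct points $x_i\in\R^D$ with labels $y_i\in\{+1,-1\}$. It is \emph{$\Delta$-separated} if $|x_i-x_j|\ge\Delta$ whenever $y_i\ne y_j$, where $|\cdot|$ is the Euclidean norm. Every dataset is $\Delta$-separated for some $\Delta>0$.

The GP has covariance $\theta\kappa$, where $\theta>0$ and $\kappa$ is strictly positive definite with $\kappa(x,x)=1$. Let $x_+$ be a training point with label $+1$, and let $x_*$ be a point outside the training set. Put
\[
\rho=|x_*-x_+|,\quad r=\kappa(x_+,x_*),\quad K=(\kappa(x_i,x_j))_{ij},\quad \kappa_*=(\kappa(x_i,x_*))_i .
\]
The predictive distribution at $x_*$ is $\mathcal N(\mu,\theta\sigma^2)$, where
\[
\mu=\kappa_*^TK^{-1}y,\qquad \sigma^2=1-\kappa_*^TK^{-1}\kappa_* .
\]
The classifier $\Cl$ returns the sign of a sample from this distribution. With $\Phi$ the standard normal distribution function, the AE succeeds with probability
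\begin{equation}\label{eq:prob}
\Pr(\Cl(x_*)=-1)=\Phi\Bigl(-\frac{\mu}{\sqrt\theta\,\sigma}\Bigr).
\end{equation}
We write $Q(\D)=y^TK^{-1}y$. For $\Sub\subseteq\D$, we write $\mu_\Sub$ and $\sigma_\Sub$ for the values obtained by training on $\Sub$ only. The assumption of \cite{mo} is that $\mu>0$ and $|\mu-\mu_\Sub|\le\epsilon$ for $\Sub=\{x_+,x_-\}$, where $x_-$ is the negative point nearest to $x_+$. Their conclusion is the bound $\Phi(-(\mu_\Sub-\epsilon)/(\sqrt\theta\,\sigma_\Sub))$.

We call $\kappa$ a \emph{Gaussian mixture} if
\begin{equation}\label{eq:mix}
\kappa(x,x')=\psi(|x-x'|^2),\qquad \psi(u)=\int_0^\infty e^{-wu}\,\lambda(dw)
\end{equation}
for a probability measure $\lambda$ on $(0,\infty)$. By Schoenberg's theorem \cite{sch1}, every normalized continuous radial kernel that vanishes at infinity and is positive definite in all dimensions has this form. We take the length scale of the kernel as the unit of length. The following examples are standard.
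\begin{itemize}
\item The Mat\'ern kernel of smoothness $\nu>0$. Here $\lambda$ has density proportional to $w^{-1-\nu}e^{-1/(4w)}$. The case $\nu=1/2$ is the Laplace kernel $e^{-|x-x'|}$.
\item The powered exponential kernel $e^{-|x-x'|^\alpha}$ with $0<\alpha<2$. Here $\lambda$ is a one-sided stable law, with density asymptotic to a multiple of $w^{-1-\alpha/2}$.
\item The Gaussian kernel $e^{-|x-x'|^2/2}$. Here $\lambda$ is a point mass.
\end{itemize}

\subsection{Maximum Success Probability of AE}
\begin{theorem}\label{thm:any}
For any kernel $\kappa$ and nonempty $\Sub\subseteq\D$, put $E=Q(\D)-Q(\Sub)$. Then $E\ge0$, $\sigma\le\sigma_\Sub$, and
\begin{equation}\label{eq:circle}
(\mu-\mu_\Sub)^2\le E\,(\sigma_\Sub^2-\sigma^2).
\end{equation}
Whenever $\mu_\Sub\ge\sqrt E\,\sigma_\Sub$,
\begin{equation}\label{eq:any}
\Pr(\Cl(x_*)=-1)\le\Phi\left(-\sqrt{\frac1\theta\Bigl(\frac{\mu_\Sub^2}{\sigma_\Sub^2}-E\Bigr)}\right).
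\end{equation}
In particular $\sigma^2\le1-r^2$, and if $r\ge0$ and $Q(\D)\le\bar Q\le1/(1-r^2)$, then
\begin{equation}\label{eq:one}
\Pr(\Cl(x_*)=-1)\le\Phi\left(-\sqrt{\frac1\theta\Bigl(\frac1{1-r^2}-\bar Q\Bigr)}\right).
\end{equation}
\end{theorem}

\begin{proof}
In the reproducing kernel Hilbert space of $\kappa$, let $P$ and $P_\Sub$ be the orthogonal projections onto the spans of the functions $\kappa(x_i,\cdot)$ over $\D$ and over $\Sub$. Let $f$ be the predictive mean function of $\D$. Then $Pf=f$, and $P_\Sub f$ is the predictive mean function of $\Sub$. Hence
\[
\|(P-P_\Sub)f\|^2=E,\qquad \|(P-P_\Sub)\kappa(x_*,\cdot)\|^2=\sigma_\Sub^2-\sigma^2 .
\]
The inner product of these two vectors is $\mu-\mu_\Sub$, which proves \eqref{eq:circle}. Put $z=\mu_\Sub/\sigma_\Sub$. The Cauchy--Schwarz inequality in $\R^2$ gives
\[
\sqrt E\sqrt{\sigma_\Sub^2-\sigma^2}+\sqrt{z^2-E}\;\sigma\le z\sigma_\Sub=\mu_\Sub .
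\]
With \eqref{eq:circle} this yields $\mu\ge\sqrt{z^2-E}\,\sigma$, and so \eqref{eq:any}. For \eqref{eq:one} take $\Sub=\{x_+\}$, for which $\mu_\Sub=r$, $\sigma_\Sub^2=1-r^2$ and $Q(\Sub)=1$. \qed
\end{proof}

\subsection{Remarks on Theorem~\ref{thm:any}}
\begin{itemize}
\item Inequality \eqref{eq:circle} is a form of the classical hypercircle inequality \cite{gw}. For $\Sub=\{x_+,x_-\}$ it gives $|\mu-\mu_\Sub|\le\sqrt E\,\sigma_\Sub$. Using this as $\epsilon$ in \cite{mo} gives the margin $z-\sqrt E$, while \eqref{eq:any} gives the larger margin $\sqrt{z^2-E}$.
\item For this $\Sub$ and any $0<E<z^2$, some kernel attains \eqref{eq:any}. Regard the points as unit feature vectors $\varphi_+,\varphi_-,\varphi_*$. Let $e$ be the direction of the part of $\varphi_*$ orthogonal to $\varphi_\pm$, and let $e'$ be a unit vector orthogonal to all three. Add a positive point with feature vector $\cos\beta\,\varphi_++\sin\beta\,(e\cos\gamma+e'\sin\gamma)$, where $\tan(\beta/2)=\sqrt E$ and $\cos\gamma=-\sqrt E/z$. This raises $Q$ by $E$ and gives $\mu/\sigma=\sqrt{z^2-E}$.
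\end{itemize}

\subsection{Maximum Success Probability of AE over All Training Sets}
Theorem~\ref{thm:any} still depends on the whole dataset through $Q(\D)$. The next theorem removes this dependence.

\begin{theorem}\label{thm:main}
Let $N\ge2$, and let $\D$ be any $\Delta$-separated dataset of at most $N$ points, in any dimension.
\begin{enumerate}
\item[(a)] Let $\kappa(x,x')=e^{-|x-x'|^\alpha}$ with $0<\alpha\le1$. For $\rho<\Delta$ put
\[
t=\max\Bigl\{1,\frac{2\ln(N+1)}{(\Delta-\rho)^\alpha}\Bigr\}.
\]
Then $|\mu-1|\le7t\sigma\sqrt{N\rho^\alpha}\le10\,t\sqrt N\rho^\alpha$, and
\begin{equation}\label{eq:main}
\Pr(\Cl(x_*)=-1)\le\Phi\left(-\frac1{\sqrt\theta}\Bigl(\frac1{\sqrt{1-r^2}}-7t\sqrt{N\rho^\alpha}\Bigr)\right).
\end{equation}
\item[(b)] Let $\kappa$ be a Gaussian mixture with $\lambda(dw)\ge a_0w^{-1-p}dw$ on $[w_0,\infty)$ for some $a_0,p,w_0>0$. This includes all Mat\'ern kernels ($p=\nu$) and all powered exponential kernels ($p=\alpha/2<1$). Then, with $C=C(a_0,p,w_0)$,
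\[
Q(\D)\le\bar Q:=C\,N(\ln N)^{p+2}\max\{1,\Delta^{-2p}\}.
\]
\item[(c)] Let $\kappa$ be the Gaussian kernel. Then
\[
Q(\D)\le\bar Q:=N\bigl(8+2\sqrt N/\Delta\bigr)^{2N-2}.
\]
\end{enumerate}
In cases (b) and (c), the bound \eqref{eq:one} therefore holds whenever $(1-r^2)\bar Q\le1$.
\end{theorem}

\noindent\textit{Proof sketch.} For (a), we condition the kernel on $x_+$ and show that it stays positive semidefinite after multiplication by $|x-x_+|+|x'-x_+|$. This gives a weighted estimate of the interpolation error that gains a factor $\rho^{\alpha/2}$. Random hyperplanes that separate the classes then bound the labels in the dual norm. For (b), we compare $\kappa$ with the mean square of a random kernel that usually vanishes between the classes. For (c), we remove the points one at a time, and a Markov-type inequality controls each step. The complete proof is in Appendices~\ref{app:tool}--\ref{app:c}.

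\subsection{Remarks on Theorem~\ref{thm:main}}
\begin{itemize}
\item The bounds hold for every positive training point, and by symmetry for every negative one. The monotonicity condition in Theorem~2 of \cite{mo} is not needed.
\item Applying (a) to both $\D$ and $\{x_+,x_-\}$ proves $\epsilon$-proximity with $\epsilon=20\,t\sqrt N\rho^\alpha$, provided this number is less than $2$.
\item Part (a) cannot be obtained from \eqref{eq:one}. Widely spaced points have $Q(\D)\approx N$, so for the Laplace kernel \eqref{eq:one} reaches only $\rho$ of order $1/N$. The bound \eqref{eq:main} reaches order $1/(\sqrt N\ln N)$.
\item A one-versus-rest classifier with $n$ classes can err only if one of its $n$ binary samples has the wrong sign. Our bounds, multiplied by $n$, thus apply to multi-class problems.
\end{itemize}

\subsection{Optimality of the Bounds}
\begin{theorem}\label{thm:attack}
Let $N\ge3$ and $\Delta>0$.
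\begin{enumerate}
\item[(a)] For every Gaussian mixture there is $C=C(\kappa,\Delta)$ with the following property. If $0<\rho\le\Delta$ and $\max\{\rho,1-\psi(\rho^2)\}\ge C/\sqrt N$, then some $\Delta$-separated dataset of at most $N$ points in $\R^{N+1}$ has an AE of norm $\rho$ with $\mu\le-1$.
\item[(b)] For the Gaussian kernel, let $b>\Delta$, $z\ge b+\Delta$ and $0<\rho\le b$. Some $\Delta$-separated dataset of $N$ points in the interval $[0,z+\rho]$ has an AE of norm $\rho$ with
\begin{equation}\label{eq:gattack}
\mu\le e^{\rho(z+\rho)}-\frac\rho z\Bigl(\frac zb\Bigr)^{N-2}e^{(b^2-z^2)/2}.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch.} In (a), the classes are two simplices whose vertices are far apart but whose centers are close. The predictive mean then has slope of order $\sqrt N$ between the centers. In (b), a cluster of equally labeled points makes the mean extrapolate like a polynomial of high degree. The complete proof is in Appendix~\ref{app:attack}.

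\medskip
Fix $\theta$, $\Delta$ and $\delta\in(0,1/2)$. The \emph{worst-case robust radius} $R_N$ is the supremum of those $R\le\Delta$ for which every AE of norm at most $R$ succeeds with probability at most $\delta$, for every $\Delta$-separated dataset of at most $N$ points in every dimension.

\begin{corollary}\label{cor}
Every Gaussian mixture has $R_N=O(N^{-1/2})$. For each kernel below there are $c,C>0$ such that, for all large $N$,
\[
\begin{array}{ll}
e^{-|x-x'|^\alpha},\ 0<\alpha\le1:\quad & c\,N^{-1/(2\alpha)}(\ln N)^{-1/\alpha}\le R_N\le C\,N^{-1/(2\alpha)},\\[3pt]
\text{Mat\'ern},\ \nu\ge1: & c\,N^{-1/2}(\ln N)^{-(\nu+3)/2}\le R_N\le C\,N^{-1/2},\\[3pt]
\text{Gaussian}: & c^NN^{-N/2}\le R_N\le C^NN^{-N/2}.
\end{array}
\]
\end{corollary}

\begin{proof}
An AE with $\mu<0$ succeeds with probability above $1/2$. Theorem~\ref{thm:attack}(a) therefore gives the general claim and the first two upper bounds. For the third, take $b=2\Delta$, $z=\sqrt N$ and $\rho=3z(b/z)^{N-2}e^{N/2}$. For large $N$ the right side of \eqref{eq:gattack} is at most $2-3<0$.

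We turn to the lower bounds. In the first case $1-r^2\le2\rho^\alpha$, so the inner bracket in \eqref{eq:main} is at least $(2\rho^\alpha)^{-1/2}(1-10\,t\sqrt N\rho^\alpha)$. For small $c$, this tends to infinity uniformly over the stated range. In the other two cases, use $1-r^2\le2\int\min\{1,w\rho^2\}\lambda(dw)$. This is $O(\rho^2\ln(1/\rho))$ for $\nu\ge1$, and at most $\rho^2$ for the Gaussian kernel. For small $c$ we get $1/(1-r^2)\ge2\bar Q$ in the stated range. Then \eqref{eq:one} is at most $\Phi(-\sqrt{\bar Q/\theta})$, which tends to $0$. \qed
\end{proof}

\section{Numerical Examples}
We ran no experiments. The following values come from substituting into the theorems. We use $N=1000$, $\theta=1$ and length scale $5$, which is one of the ImageNet settings of \cite{mo}. We take the class separation to be $90$, about the mean distance to the other class reported there. In our units, $\Delta=18$.

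For the Gaussian kernel, take $b=18.5$ and $z=37$ in \eqref{eq:gattack}. Then
\[
(z/b)^{N-2}e^{(b^2-z^2)/2}=2^{998}e^{-513.375}>2.9\times10^{77}.
\]
So some dataset with these parameters has an AE of norm $10^{-70}$ (that is, $\rho=2\times10^{-71}$) with $\mu<-10^5$. It succeeds with probability practically $1$, whereas the two-point formula with $\epsilon=0$ gives practically $0$.

For the Laplace kernel, take perturbations of norm at most $0.01$, so that $\rho\le0.002$ and $t=1$. The inner bracket in \eqref{eq:main} is at least $\sqrt{250}-7\sqrt2>5.9$. For \emph{every} dataset with these parameters, the success probability is thus below $2\times10^{-9}$.

\section{Discussion}
\subsection{The Interpretation of the Theorems}
The distance between the classes does control robustness, but only together with the sample size. Since $R_N\to0$ for every Gaussian mixture, no bound below $1/2$ can depend on the kernel, $\rho$ and $\Delta$ alone. This does not contradict the conditional theorem or the experiments of \cite{mo}. It shows that the small $\epsilon$ seen there reflects their data and does not follow from class separation.

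\subsection{The Choice of Kernel Functions}
The fast decay of the Gaussian kernel suggests that distant points should not matter. However, a tight cluster prescribes many derivatives of the predictive mean, and its effect reaches far beyond the length scale. A polynomial tail of $\lambda$ prevents this. The Mat\'ern kernels in common use, $\nu=1/2,3/2,5/2$, are all optimal among Gaussian mixtures up to logarithmic factors.

\subsection{Open Problems}
\begin{itemize}
\item The exact powers of $\ln N$ in Corollary~\ref{cor} are not determined, nor is the best exponential factor for the Gaussian kernel.
\item For $1<\alpha<2$, and for Mat\'ern kernels with $\nu<1$ other than $1/2$, our theorems give polynomial upper and lower bounds on $R_N$ whose exponents differ.
\end{itemize}

\subsection{Limitations}
\begin{itemize}
\item As in \cite{mo}, the regression is noise-free, the attacked point is a training point, and the attacker does not see the sample drawn by $\Cl$. The Gaussian attack relies on exact interpolation and does not cover regularized implementations.
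\item Optimality refers to the dependence on $N$ in the worst case over datasets and dimensions. If $\epsilon$ is known to be small for a particular dataset, the bound of \cite{mo} can cover much larger perturbations than ours.
\end{itemize}

\subsection{Conclusion}
The success probability of an AE against a GP classifier can be bounded without any assumption on the predictive mean. For the standard kernels, the resulting robust radius is nearly the best possible. It is polynomially small in $N$ for the Laplace and Mat\'ern kernels and superexponentially small for the Gaussian kernel.

\appendix
\section{Proofs}
\subsection{Notation and a Matrix Inequality}\label{app:tool}
For a kernel $M$ on a finite set $X$, a vector $c\in\R^X$ and $Y\subseteq X$, put
\[
\|c\|_M^2=\sum_{x,x'\in X}c_xc_{x'}M(x,x'),\qquad c(Y)=\sum_{x\in Y}c_x .
\]
We write $M\preceq M'$ if $M'-M$ is positive semidefinite (PSD). All products, powers and exponentials of kernels are \emph{entrywise}. By Schur's theorem, products of PSD kernels are PSD. When $X$ is the set of training points,
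\begin{equation}\label{eq:dual}
Q(\D)=\max_{c\ne0}\,(c\cdot y)^2/\|c\|_\kappa^2 .
\end{equation}
The next lemma is a case of the inequalities of Vyb\'iral \cite{vybiral} and Khare \cite{khare}. We include its short proof.

\begin{lemma}\label{lem:trace}
Let $M$ be PSD of rank at most $N$, and let $y\in\{\pm1\}^X$. If $M(x,x')=0$ whenever $y_x\ne y_{x'}$, then for every $c$,
\[
\Bigl(\sum_xc_xy_xM(x,x)\Bigr)^2\le N\|c\|_{M^2}^2 .
\]
\end{lemma}
\begin{proof}
Write $M(x,x')=v_x\cdot v_{x'}$ with $v_x\in\R^N$. The vectors of the two classes span orthogonal subspaces. Let $P_+$ and $P_-$ be the projections onto them. The sum on the left is the Frobenius inner product of $P_+-P_-$ and $\sum_xc_xv_xv_x^T$. The first matrix has squared Frobenius norm at most $N$, and the second has squared Frobenius norm $\|c\|_{M^2}^2$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Let $X$ consist of the training points and $x_*$. Give $x_*$ the label $+1$, and let $X_-$ be the set of negative points. For $0<\alpha\le1$, a finite Euclidean set with the metric $|x-x'|^\alpha$ embeds isometrically in a Euclidean space \cite{sch2}. We replace $X$ by its image and move $x_+$ to the origin. This changes neither $\mu$ nor $\sigma$. Now $\kappa(x,x')=e^{-|x-x'|}$, $|x_*|=\rho^\alpha$, and differently labeled points of $X$ are at distance at least $(\Delta-\rho)^\alpha$. Put
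\begin{align*}
B(x,x')&=\tfrac12\bigl(|x|+|x'|-|x-x'|\bigr),\\
G(x,x')&=\kappa(x,x')-\kappa(x,0)\kappa(0,x')=e^{-|x|-|x'|}\bigl(e^{2B(x,x')}-1\bigr).
\end{align*}
Both kernels vanish when an argument is $0$. The kernel $B$ is PSD, being the covariance of L\'evy's Brownian motion \cite{sch2}. Hence $G$ is PSD as well.

The following lemma is the main step. Using weighted positivity to obtain estimates that do not depend on the geometry is an idea of Mayboroda \& Maz'ya \cite{mm}, who applied it to the biharmonic equation. Here an algebraic identity provides such positivity in all dimensions at once.

\begin{lemma}\label{lem:weight}
$(|x|+|x'|)\,G\succeq BG$.
\end{lemma}
\begin{proof}
We have $G=BH$, where $H=e^{-|x|-|x'|}\sum_{n\ge1}2^nB^{n-1}/n!$ is PSD. Also,
\[
(|x|+|x'|-B)\,B=\frac{(|x|+|x'|)^2-|x-x'|^2}{4}=\frac{|x||x'|+x\cdot x'}{2}
\]
is PSD. Multiplying it by $H$ gives the claim. \qed
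\end{proof}

\begin{lemma}\label{lem:const}
For every $c\in\R^X$, $\bigl(\sum_xc_x(1-e^{-|x|})\bigr)^2\le\frac N2\|c\|_{BG}^2$.
\end{lemma}
\begin{proof}
The kernel $M=e^{-(|x|+|x'|)/2}(e^B-1)$ is PSD, and $M(x,x)=1-e^{-|x|}$. Its row at $0$ vanishes, so its rank is at most $N$. Moreover,
\[
BG-2M^2=e^{-|x|-|x'|}\sum_{n\ge2}\frac{n2^{n-1}-2(2^n-2)}{n!}B^n .
\]
The coefficients vanish for $n=2,3$ and are positive for $n\ge4$. Thus $2M^2\preceq BG$. Apply Lemma~\ref{lem:trace} with all signs equal to $+1$. \qed
\end{proof}

\begin{lemma}\label{lem:label}
For every $c\in\R^X$, $c(X_-)^2\le\frac{32}9Nt^2\|c\|_{BG}^2$.
\end{lemma}
\begin{proof}
For $a>0$ let $\kappa_a=e^{-a|x-x'|}$. Its mixing density in \eqref{eq:mix} is $\frac a{2\sqrt\pi}w^{-3/2}e^{-a^2/(4w)}$. Comparing densities gives $\kappa_t\preceq(t/a)\kappa_a$ for $a\le t$. Taking $a=1$, and separately letting $a\to0$, we obtain
\begin{equation}\label{eq:compare}
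\|d\|_{\kappa_t}^2\le t\|d\|_\kappa^2\ \text{ for all }d,\qquad
\|d\|_{\kappa_t}^2\le2t\|d\|_B^2\ \text{ if }d(X)=0 .
\end{equation}

Next we represent $\kappa_t$ by a random partition, in the spirit of random binning \cite{rr}. Take the hyperplanes $\{x:g\cdot x=h\}$, where the pairs $(g,h)$ form a Poisson process. Its intensity is $t\sqrt{\pi/2}$ times the product of the standard Gaussian measure and Lebesgue measure. The number of hyperplanes separating $x$ from $x'$ is Poisson with mean $t|x-x'|$. So the hyperplanes cut $X$ into cells, and $x,x'$ share a cell with probability $\kappa_t(x,x')$. Therefore
\begin{equation}\label{eq:cells}
\|d\|_{\kappa_t}^2=\E\sum_{\text{cells }Y}d(Y)^2 .
\end{equation}
There are at most $(N+1)^2/4$ differently labeled pairs. By the choice of $t$, each shares a cell with probability at most $(N+1)^{-2}$. So with probability at least $3/4$, no cell contains both labels. We use this event twice.

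First, on this event $X_-$ is a union of at most $N$ cells. By Cauchy--Schwarz, \eqref{eq:cells} and \eqref{eq:compare}, every $d$ satisfies
\[
\tfrac34\,d(X_-)^2\le Nt\|d\|_\kappa^2=Nt\Bigl(\|d\|_G^2+\bigl(\textstyle\sum_xd_xe^{-|x|}\bigr)^2\Bigr).
\]
The coordinate $d_0$ affects only the last square, so we may choose it to make that square zero. With $\one_-$ the indicator of $X_-$, this proves
\begin{equation}\label{eq:first}
\one_-(x)\one_-(x')\preceq\tfrac43Nt\,G .
\end{equation}

Second, let $d$ equal $c$ on $X_-$, equal $-c(X_-)$ at $0$, and vanish elsewhere. On the same event, the cell $Y$ containing $0$ has $d(Y)=-c(X_-)$. Since $d(X)=0$, \eqref{eq:cells} and \eqref{eq:compare} give
\[
\tfrac34\,c(X_-)^2\le2t\|d\|_B^2=2t\|\one_-c\|_B^2 .
\]
Finally, multiplying \eqref{eq:first} by $B$ gives $\|\one_-c\|_B^2\le\frac43Nt\|c\|_{BG}^2$. \qed
\end{proof}

We now prove (a). Let $c$ equal $1$ at $x_*$ and $-K^{-1}\kappa_*$ on the training points. Then $\sum_{x'}\kappa(x,x')c_{x'}$ is $0$ at every training point $x$, and it is $\sigma^2$ at $x=x_*$. The case $x=0$ reads $\sum_xc_xe^{-|x|}=0$. Hence $\sum_{x'}G(x,x')c_{x'}$ takes the same values, and Lemma~\ref{lem:weight} gives
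\[
\|c\|_{BG}^2\le2\sum_xc_x|x|\sum_{x'}G(x,x')c_{x'}=2\rho^\alpha\sigma^2 .
\]
On the other hand,
\[
1-\mu=\sum_xc_xy_x=\sum_xc_x(1-e^{-|x|})-2c(X_-).
\]
By Lemmas~\ref{lem:const} and \ref{lem:label}, and since $t\ge1$,
\[
|1-\mu|\le\Bigl(\frac1{\sqrt2}+\frac{8\sqrt2}3t\Bigr)\sigma\sqrt{2N\rho^\alpha}
=\Bigl(1+\frac{16}3t\Bigr)\sigma\sqrt{N\rho^\alpha}\le7t\sigma\sqrt{N\rho^\alpha}.
\]
Thus $\mu/\sigma\ge1/\sigma-7t\sqrt{N\rho^\alpha}$. The remaining claims follow from \eqref{eq:prob} and $\sigma^2\le1-r^2\le2\rho^\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Here $X$ is the set of training points, and $C$ denotes constants that depend only on $a_0,p,w_0$. Fix a smooth even real function $\chi$ supported in $[-1/2,1/2]$ with $\int\chi^2=1$, and let $A=\chi*\chi$. Then $A$ is smooth and positive definite, $A(0)=1$, and $A$ vanishes outside $(-1,1)$. The same holds for $A^2$. So $A^2$ is the characteristic function of a random variable $\xi$ whose density is a Schwartz function.

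Put $h=\min\{1,\Delta\}/3$ and $J=\lceil\ln N\rceil$. With independent standard Gaussian vectors $g_1,\dots,g_{2J}$, define the random PSD kernel
\[
M(x,x')=e^{-w_0|x-x'|^2/2}\prod_{j=1}^{2J}A\Bigl(\frac{g_j\cdot(x-x')}h\Bigr).
\]
Its diagonal is $1$. If $|x-x'|\ge\Delta$, each factor of the product is nonzero with probability at most $\sqrt{2/\pi}/3<1/e$. So $M(x,x')\ne0$ with probability at most $N^{-2}$. There are at most $N^2/4$ differently labeled pairs, so Lemma~\ref{lem:trace} applies with probability at least $3/4$. Taking expectations,
\begin{equation}\label{eq:EM}
\tfrac34(c\cdot y)^2\le N\|c\|_{\E M^2}^2 .
\end{equation}

Averaging over the $g_j$ shows that $\E M^2$ is a Gaussian mixture. Its mixing measure is the law of $w_0+W/(2h^2)$, where $W=\xi_1^2+\dots+\xi_{2J}^2$ for independent copies $\xi_j$ of $\xi$. Write $W=V_1+\dots+V_J$ with $V_j=\xi_{2j-1}^2+\xi_{2j}^2$. By polar coordinates, $V_j$ has density at most $C(1+v)^{-1-p}$. Some $V_j$ is at least $W/J$. Conditioning on $V_2,\dots,V_J$, we get for every Borel set $I\subseteq[0,\infty)$
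\[
\Pr(W\in I)\le J\Pr(W\in I,\ V_1\ge W/J)\le CJ\int_I(1+v/J)^{-1-p}dv .
\]
So $W$ has density at most $CJ^{p+2}(1+v)^{-1-p}$. The mixing measure of $\E M^2$ is supported on $[w_0,\infty)$. Since $2h^2\le1$, its density there is at most
\[
Ch^2J^{p+2}\bigl(1+2h^2(w-w_0)\bigr)^{-1-p}\le CJ^{p+2}h^{-2p}w^{-1-p}.
\]
By the hypothesis on $\lambda$, it follows that $\E M^2\preceq CJ^{p+2}h^{-2p}\kappa$. Now \eqref{eq:EM} and \eqref{eq:dual} give the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}\label{app:c}
Write $\|c\|=\|c\|_\kappa$ for the Gaussian kernel. For a function $\ell$, let $\ell c$ be the vector $(\ell(x)c_x)_x$.

\begin{lemma}\label{lem:markov}
Let $c$ be supported on a set $Y$ of $n\ge1$ points. Let $\ell(x)=u\cdot x+\beta$ satisfy $0\le\ell\le T$ on $Y$. Then $\|\ell c\|\le(T+|u|\sqrt{n-1})\|c\|$.
\end{lemma}
\begin{proof}
Put $F_c(\omega)=\sum_xc_xe^{i\omega\cdot x}$. Its norm in $L^2$ of the standard Gaussian measure is $\|c\|$. The operator $L=-iu\cdot\nabla+\beta$ satisfies $LF_c=F_{\ell c}$. Gaussian integration by parts gives $L^*=L+iu\cdot\omega$, so $LL^*-L^*L=|u|^2$. This is valid here because all functions involved are smooth, with derivatives of polynomial growth. Thus $\|L^*F\|^2=\|LF\|^2+|u|^2\|F\|^2$, and
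\begin{equation}\label{eq:comm}
\|\ell c\|^2=\langle L^*F_{\ell c},F_c\rangle\le\|c\|\bigl(\|\ell^2c\|^2+|u|^2\|\ell c\|^2\bigr)^{1/2}.
\end{equation}

We use induction on $n$, the case $n=1$ being clear. By the triangle inequality we may subtract $\min_Y\ell$ from both $\ell$ and $T$. Then $\ell c$ is supported on $n-1$ points, so $\|\ell^2c\|\le(T+|u|\sqrt{n-2})\|\ell c\|$. Inserting this in \eqref{eq:comm} gives
\[
\|\ell c\|\le\bigl((T+|u|\sqrt{n-2})^2+|u|^2\bigr)^{1/2}\|c\|\le(T+|u|\sqrt{n-1})\|c\| ,
\]
which completes the induction. \qed
\end{proof}

Put $\Lambda=8+2\sqrt N/\Delta$. We show by induction on $n$ that every $c$ supported on at most $n$ training points satisfies
\begin{equation}\label{eq:ind}
|c\cdot y|\le\sqrt N\,\Lambda^{n-1}\|c\| .
\end{equation}
If all labels on the support agree, this follows from Lemma~\ref{lem:trace} on the support, with $M=e^{-|x-x'|^2/4}$. This covers $n=1$.

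Otherwise we split $c$ as in Neville's interpolation scheme. Choose a differently labeled pair $a,b$ in the support with $|a-b|$ as \emph{large} as possible, and put
\[
\ell(x)=(x-a)\cdot(b-a)/|b-a|^2 .
\]
Its gradient has norm at most $1/\Delta$. A support point with the label of $b$ is within $|a-b|$ of $a$, so $|\ell|\le1$ there. A support point with the label of $a$ is within $|a-b|$ of $b$, so $|1-\ell|\le1$ there. Thus $\ell$ and $1-\ell$ both lie in $[-1,2]$ on the support. Lemma~\ref{lem:markov}, applied to $\ell+1$ and $2-\ell$ with $T=3$, and the triangle inequality give
\[
\|\ell c\|+\|(1-\ell)c\|\le2\bigl(4+\sqrt N/\Delta\bigr)\|c\|=\Lambda\|c\| .
\]
The vector $\ell c$ vanishes at $a$, and $(1-\ell)c$ vanishes at $b$. Their sum is $c$, so the induction hypothesis for these two vectors proves \eqref{eq:ind}. Taking $n=N$ and using \eqref{eq:dual} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:attack}}\label{app:attack}
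\paragraph{Part (a).}
By \eqref{eq:mix}, $\psi'<0$ and $|\psi'|$ is decreasing on $(0,\infty)$. Let $m=\lfloor(N-1)/2\rfloor\ge N/4$ and $\eta=\Delta/\sqrt m$. Take orthonormal vectors $e,e',e_1,\dots,e_{2m}$ in $\R^{N+1}$. For $1\le i\le m$, put
\[
p_i=\eta e+\Delta e_i\ \text{ with label }+1,\qquad q_i=-\eta e+\Delta e_{m+i}\ \text{ with label }-1 .
\]
These points, together with any $x_+$ in the span of $e$ and $e'$, form a $\Delta$-separated dataset.

Let $f$ and $\theta\Gamma$ be the predictive mean and covariance given only the $p_i$ and $q_i$. Checking the interpolation conditions shows that $f=a\sum_i(\kappa(p_i,\cdot)-\kappa(q_i,\cdot))$, where
\[
0<\frac1a=1+(m-1)\psi(2\Delta^2)-m\psi(2\Delta^2+4\eta^2)\le1+4\Delta^2|\psi'(2\Delta^2)| .
\]
For $x=\beta e+\gamma e'$ we have
\[
f(x)=am\bigl[\psi(\Delta^2+\gamma^2+(\beta-\eta)^2)-\psi(\Delta^2+\gamma^2+(\beta+\eta)^2)\bigr].
\]
This is odd in $\beta$ and even in $\gamma$. For $0\le\beta\le\Delta$ and $|\gamma|\le\Delta$, the mean value theorem gives
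\[
f(x)\ge c_0\beta\sqrt m,\qquad c_0=\frac{4\Delta|\psi'(6\Delta^2)|}{1+4\Delta^2|\psi'(2\Delta^2)|}>0 .
\]
After $x_+$ is added with label $+1$, Gaussian conditioning gives
\begin{equation}\label{eq:update}
\mu=f(x_*)+(1-f(x_+))\frac{\Gamma(x_*,x_+)}{\Gamma(x_+,x_+)} .
\end{equation}
If $C$ is large enough, one of the following two cases holds.

Suppose that $c_0\rho\sqrt m\ge2$. Take $x_+=\rho e/2$ and $x_*=-x_+$. Then $F=f(x_+)\ge1$ and $f(x_*)=-F$. An isometry exchanges $x_+$ with $x_*$ and each $p_i$ with $q_i$, so $\Gamma(x_*,x_*)=\Gamma(x_+,x_+)$. The ratio in \eqref{eq:update} therefore lies in $[-1,1]$, and $\mu\le-F+(F-1)=-1$.

Suppose instead that $c_0\Delta(1-r)\sqrt m\ge2$, where $r=\psi(\rho^2)$. Take $x_+=-\Delta e+\rho e'/2$ and $x_*=-\Delta e-\rho e'/2$. These two points are equally far from each $p_i$ and from each $q_i$. Hence $f(x_+)=f(x_*)=-F$ with $F\ge c_0\Delta\sqrt m$, and $\Gamma(x_*,x_+)=\Gamma(x_+,x_+)-(1-r)$. Since $\Gamma(x_+,x_+)\le1$,
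\[
\mu=1-\frac{(1+F)(1-r)}{\Gamma(x_+,x_+)}\le1-F(1-r)\le-1 .
\]

\paragraph{Part (b).}
Following Yarotsky \cite{yarotsky}, we use the Harish-Chandra--Itzykson--Zuber formula \cite{iz}. For $s,s'\in\R^N$, it states that
\[
\det\bigl(e^{s_is'_j}\bigr)_{ij}=\frac{V(s)V(s')}{\prod_{n=0}^{N-1}n!}\int\exp\Bigl(\sum_{i,j}s_is'_j|U_{ij}|^2\Bigr)dU .
\]
Here $V(s)=\prod_{i<j}(s_j-s_i)$, and $dU$ is the Haar probability measure on the $N\times N$ unitary matrices.

Let the training points be $x_1,\dots,x_N\ge0$ and let $x_*=z$. Then $\mu=\sum_jy_ju_j$ with $u=K^{-1}\kappa_*$. By Cramer's rule, $u_j$ is $e^{(x_j^2-z^2)/2}$ times a ratio of two such determinants. In the denominator $s=s'=(x_i)_i$, and in the numerator $s'_j$ is replaced by $z$. This replacement adds $(z-x_j)\sum_ix_i|U_{ij}|^2$ to the exponent in the integral, and the sum here is nonnegative. Therefore, for some $\zeta_j\ge0$,
\begin{equation}\label{eq:card}
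u_j=e^{(x_j^2-z^2)/2+\zeta_j(z-x_j)}\prod_{i\ne j}\frac{z-x_i}{x_j-x_i} .
\end{equation}

Choose distinct points $x_1,\dots,x_{N-2}$ in $[0,b-\Delta]$. Put $x_{N-1}=b$ with label $-1$, and $x_N=x_+=z+\rho$ with label $+1$. Give the first $N-2$ points one common label, chosen so that $\sum_{j\le N-2}y_ju_j\le0$. For either choice the dataset is $\Delta$-separated. We then have $\mu\le u_N-u_{N-1}$.

For $j=N$, every factor of the product in \eqref{eq:card} lies in $(0,1)$, and $z<x_N$. So $u_N\le e^{\rho(z+\rho)}$. For $j=N-1$, the factors with $i\le N-2$ are at least $z/b$, and the factor with $i=N$ is $\rho/(z+\rho-b)\ge\rho/z$. Since $z>b$,
\[
u_{N-1}\ge\frac\rho z\Bigl(\frac zb\Bigr)^{N-2}e^{(b^2-z^2)/2}.
\]
This proves \eqref{eq:gattack}. \qed

\end{document}
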